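\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\ensuremath{\textup{\textsc{Alg}}}}
\newcommand{\OPT}{\ensuremath{\textup{\textsc{Opt}}}}
\newcommand{\FOPT}{\ensuremath{\textup{\textsc{Frac}}}}
\newcommand{\AR}{\ensuremath{\textup{AR}}}
\newcommand{\plo}{p_{\mathrm{lo}}}
\newcommand{\pup}{p_{\mathrm{hi}}}

\title{Online General Knapsack with a Predicted Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online knapsack problem with arbitrary sizes, arbitrary profits, and irrevocable decisions is studied when the algorithm is given one number, a prediction of the optimal profit. For unit profits, Boyar, Favrholdt, and Larsen obtained the asymptotic competitive ratio $1-\frac1e$ from a prediction of this kind. We show that, for the unrestricted problem, the best possible competitive ratio of a randomized algorithm with an accurate prediction is exactly $\frac1e$. The algorithm needs no additive constant, no assumption that items are small, and no bounds on profit per unit size. Its guarantee even holds against the fractional optimum.

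If the prediction is $r$ times the optimum, the algorithm obtains the ratio $\frac re$ for $r\le 1$ and $\frac re-\ln r$ for $1\le r\le e$. Scaling the prediction by a suitable random factor gives a positive ratio for every $r$. Against the fractional optimum, every distribution of this factor gives a Pareto-optimal algorithm.
\end{abstract}

\section{Introduction}

In the Online Knapsack Problem, items arrive one by one, each with a size in $(0,1]$ and a positive profit. An item must be accepted or rejected for good before the next one is seen. The accepted items must have total size at most $1$, and their total profit is to be maximized. Without further information, not even a randomized algorithm has a positive competitive ratio.

Boyar, Favrholdt, and Larsen~\cite{BFL22} showed that one predicted number removes this obstacle when all profits are equal. Their number is the average item size in an optimal solution, which is the reciprocal of the optimal profit if that solution fills the knapsack. With unit profits and an asymptotic ratio, only small items matter.

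We determine what a prediction of the optimal profit is worth in the unrestricted problem, where one item may fill the knapsack or carry all of the profit. Here, accepting any item, however small, may block a much more profitable one, and such conflicts can occur at every scale of sizes. Nevertheless, the problem has a simple exact answer: the optimal ratio is $\frac1e$.

\subsection{Previous Work}

The online problem goes back to Marchetti-Spaccamela and Vercellis~\cite{MV95}, who showed that it admits no competitive algorithm. Positive results have usually restricted the input. Call the profit per unit size of an item its \emph{density}. For very small items with densities in a known interval $[L,U]$, the optimal ratio is $1/(1+\ln(U/L))$~\cite{ZCL08}. If all densities are equal, the optimal randomized ratio is $\frac12$~\cite{BKKR14,HKM15}.

The work closest to ours is~\cite{BFL22}. For unit profits, it gives a deterministic algorithm with asymptotic ratio $r\frac{e-1}{e}$ for $r\le1$ and $\frac{e-r}{e}$ for $1\le r\le e$, where $r$ is the true average size divided by the predicted one. A second algorithm obtains $\frac12\min\{r,\frac1r\}$. Negative results show that $\frac{e-1}{e}$ is optimal for $r=1$ and limit the possible trade-offs.

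For general profits, Im et al.~\cite{IKQP21} use predicted bounds on the total size of the items of each density. Daneshvaramoli et al.~\cite{DKLSMH25} use a prediction of the smallest density in the fractional optimum. Both treat small or divisible items, and~\cite{DKLSMH25} shows that this assumption cannot be dropped in its model. Other work predicts the total size of the input under density bounds~\cite{WBZ25}, gives an estimate for every item~\cite{BGLSS25}, or allows items of equal density to be removed~\cite{GGHKK26}. Predictions of the optimum have been used for one-way trading~\cite{SLHWT21} and for fractional packing~\cite{KMS24}. With $O(\log n)$ bits of exact advice on $n$ items, including the indices of particular items, the ratio $1-\varepsilon$ is possible for arbitrary sizes and profits~\cite{BKKR14}.

When the optimal profit is known, the ratio $\frac14$ follows from a standard idea~\cite{BKKR14,HKM15}. Discard the items whose density is below half the optimum, and toss a coin between packing the others greedily and taking the first one that greedy cannot fit. We know of no earlier tight bound for this setting. The arrival order is adversarial throughout, so the problem differs from the Knapsack Secretary Problem, where $\frac1e$ was recently shown to be unattainable~\cite{BCFT26,GPP26}.

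Several of our tools have precedents. Alaei~\cite{A14} and Jiang, Ma, and Zhang~\cite{JMZ22} let an algorithm for stochastic input keep track of the distribution of its own used capacity, and the latter place items by a Best Fit rule in this distribution. Choosing item sizes by binary search is a standard device in bin packing lower bounds; see~\cite{BCKK04}. The sequences in Theorem~\ref{thm:pareto} are adapted from one-way trading~\cite{EFKT01}.

\subsection{Preliminaries}

An item of size $s$ and profit $p$ is written $(s,p)$. It is \emph{large} if $s\ge\frac12$ and \emph{small} otherwise. The \emph{level} of a knapsack is the total size of its contents. We write $t^+=\max\{t,0\}$.

The optimal offline profit is denoted by \OPT, and \FOPT{} is the optimal profit when fractions of items may be packed. For every $x\ge0$,
\begin{equation}\label{eq:dual}
\OPT\le\FOPT\le x+\sum_i(p_i-xs_i)^+ .
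\end{equation}

The algorithm receives a prediction $\hat P>0$, and the error is $r=\hat P/\OPT$. For unit profits and a full optimal knapsack, this is the error measure of~\cite{BFL22}. An algorithm is \emph{$c(r)$-competitive} if its expected profit is at least $c(r)\OPT$ on every input with error $r$. The adversary is oblivious, and there is no additive constant. Competitiveness \emph{against \FOPT} is defined by replacing \OPT{} with \FOPT, also in the definition of $r$. Scaling the profits, we assume that $\hat P=1$.

Randomization is necessary, even for $r=1$. Give a deterministic algorithm up to $n$ items $(\frac1n,\frac1n)$, and end the input with $(1,1)$ as soon as it accepts one. Then $\OPT=1$, and the algorithm gets at most $\frac1n$.

\subsection{Our Results}

We present an algorithm, \textsc{Adaptive Reserve} (\AR), whose expected profit is at least $\hat P/e$ whenever $\hat P\le\FOPT$ (Theorem~\ref{thm:main}). No randomized algorithm is better than $\frac1e$-competitive, even against \OPT{} and with $\hat P=\OPT$ (Theorem~\ref{thm:neg}).

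For inaccurate predictions, \AR{} is $\psi(r)$-competitive against both benchmarks (Theorem~\ref{thm:semi}), where
\[
\psi(r)=\begin{cases} r/e, & \text{if } r\le1,\\ r/e-\ln r, & \text{if } 1\le r\le e,\\ 0, & \text{if } r\ge e.\end{cases}
\]
No algorithm that is optimal for $r=1$ improves on this for any $r<1$ or $r>e$ (Theorem~\ref{thm:semineg}).

Running \AR{} with the prediction $T\hat P$, for a positive random variable $T$, gives the ratio $\mathbb E[\psi(Tr)]$, which can be made positive for all $r$. Against \FOPT, each of these curves, including $\psi$ itself, is Pareto-optimal. Against \OPT, we prove the weaker statement that none of them can be improved uniformly by a factor larger than $2$ (Theorem~\ref{thm:pareto}).

Running time is not our concern. \AR{} stores a distribution whose support is finite, but may grow exponentially with the number of items.

\section{The Adaptive Reserve Algorithm}\label{sec:alg}

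For intuition, suppose that each item is either \emph{dust}, of negligible size and profit, or a \emph{boulder}, of size almost $1$. Let $1-u$ be the total profit of the dust so far, and let $x$ be the largest boulder profit so far, or $\frac1e$ if that is larger. Then $\OPT\le x+1-u$, so an input with $\OPT=1$ cannot end while $x<u$. Draw $\theta\in[\frac1e,1]$ with $\Pr[\theta\ge t]=\frac1{et}$. Keep the knapsack empty until a boulder of profit at least $\theta$ arrives or $u$ drops below $\theta$. In the first case take the boulder, and in the second take all remaining dust. If the input ends with $x=u$, the expected profit is at least $\frac1e\ln(ex)+\frac1e\ln\frac1u=\frac1e$.

In this strategy, let $a=\frac1{ex}$ be the probability of not holding a boulder. The knapsack is empty with probability $a(1-\frac xu)$, and the profit still to be earned is at most $ax\ln\frac ux$. \AR{} maintains versions of these two facts for arbitrary items, with $x$ serving as a density threshold.

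\paragraph{States.}
We view the algorithm as a population of \emph{copies} of the knapsack, of total mass $1$. Let $\mu$ be the distribution of their levels. For each item, we decide deterministically which part of the population accepts it. The actual algorithm follows one random copy: at level $\ell$, it accepts with probability equal to the fraction of the mass at level $\ell$ that accepts. Its expected profit, $W$, is the average profit of the copies.

A copy is \emph{light} if its level is below $\frac12$, and \emph{heavy} otherwise. Let $g(\ell)=\min\{1,2-2\ell\}$ and $j(\ell)=(1-2\ell)^+$, and define
\[
a=\int g\,d\mu,\qquad J=\int j\,d\mu,\qquad V=\int \ell\,d\mu,\qquad\text{so that}\qquad a+J=2(1-V).
\]
The algorithm also keeps numbers $0<x\le u\le1$. Its \emph{progress} is $y=1-\ln\frac ux\in[0,1]$. For a pair $(\mu,y)$, define
\begin{gather*}
q=e^{y-1},\qquad \omega=\Big(\frac{2y}q-1\Big)^+,\\
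R=a(1-q),\qquad G=a(q-y^2),\qquad \Sigma=J-R-G=J-a(1-y^2).
\end{gather*}
Thus $x=qu$, and $G\ge0$ since $q\ge y$. The \emph{reserve} $R$ is a mass that must be kept empty. For $0\le\delta<\frac12$, let
\[
J(\delta)=\int_{\ell>\delta}j\,d\mu\qquad\text{and}\qquad L(\delta)=\mu([0,\delta])-R .
\]
The pair $(\mu,y)$ is \emph{safe} if
\begin{align}
&a\ge e^{-y}\quad\text{and}\quad 1-V-a(1-y)\ge ye^{-y},\tag{S1}\\
&\Sigma\ge a\ln^2a,\tag{S2}\\
&J(\delta)\le\Sigma+(1-2\delta)\big(G+\omega L(\delta)\big)\quad\text{for all }0\le\delta<\tfrac12.\tag{S3}
\end{align}
With $K(\delta)=\int_{\ell\le\delta}j\,d\mu-R=\Sigma+G-J(\delta)$, the inequality in (S3) is equivalent to
\begin{equation}\label{eq:K}
K(\delta)+(1-2\delta)\,\omega L(\delta)\ge2\delta G .
\end{equation}
Since $K(\delta)\le L(\delta)$, it implies $L(\delta)\ge0$. In particular, a safe pair has empty copies of mass at least $R$. In general, \eqref{eq:K} asks that enough copies have room for items of size $1-\delta$.

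\paragraph{The basic path.}
Consider an item of size $s$ and a safe pair $(\mu_0,y_0)$ with $y_0<1$. A subscript $0$ will always refer to the start of a path. We let a growing mass $m$ of copies accept the item, in the order given below. With $\kappa=-da/dm$, the progress follows
\begin{equation}\label{eq:ode}
ay\,dy=\big(s-(1-y)\kappa\big)\,dm .
\end{equation}
For $s=1$, we have $\kappa=1$ and read this as $a\,dy=dm$. The resulting curve of pairs $(\mu,y)$ is the \emph{basic path}. It ends when $y=1$ or when no eligible copies are left.

A \emph{large} item is accepted by empty copies as long as $q>2y$. After that, it is accepted at each moment by the fullest of the light copies of level at most $\min\{1-s,y\}$.

For a \emph{small} item, let $z=2s$, let $A$ be the mass of copies with room for the item, and let $B=(a_0-A)^+$. The \emph{candidates} are all light copies, together with enough heavy copies with room to make the total mass $\min\{A,a_0\}=a_0-B$. The \emph{first group} consists of the heavy candidates and the fullest light copies of total mass $G_0$. This group is served first and uniformly, meaning that the same growing fraction of each of its levels accepts. The other light copies follow in order of nonincreasing level.

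The light copies have mass at least $J_0\ge G_0+R_0$, so the last $R_0$ of this mass lies outside the first group, and it consists of empty copies. The part of the path on which these copies accept is the \emph{final stretch}. On it, $a$ is constant, and we will need to keep the following additional mass empty:
\[
\Lambda=\frac{zG}{1+(1-z)\omega}.
\]

\paragraph{Where to stop.}
An item $(s,p)$ with $p>sx$ is accounted for in~\eqref{eq:dual} by raising $x$, lowering $u$, or both. If the progress goes to $y$, the profits accounted for by changing only $x$, or only $u$, are
\[
\plo(y)=squ\qquad\text{and}\qquad \pup(y)=sx+u-\frac xq,\qquad q=e^{y-1},
\]
respectively. Both are strictly increasing and equal $sx$ at $y_0$. Moreover, $\pup-\plo=(u-\frac xq)(1-sq)\ge0$ on $[y_0,1]$. Algorithm~\ref{alg:ar} raises only $x$ if this can be done safely. Lemma~\ref{lem:inv} shows that its steps are well defined.

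\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $\mu\gets$ all copies empty; \ $y\gets0$; \ $x\gets\frac1e$; \ $u\gets1$
\For{each item $(s,p)$}
 \If{$y=1$ \textbf{or} $p\le sx$} reject the item
 \Else
  \State $\overline y\gets\max\{t\in[y,1]:\plo(t)\le p\}$; \ $\underline y\gets\max\{t\in[y,1]:\pup(t)\le p\}$
  \State $y^*\gets$ the largest progress, at most $\overline y$, of a safe pair on the basic path
  \If{$y^*=\overline y$}
   \State $(\mu,y)\gets$ the first safe pair on the basic path with progress $\overline y$
  \Else
   \State $y\gets\max\{y^*,\underline y\}$
   \State $\mu\gets$ the distribution on the final stretch with $\mu(\{0\})=R+\Lambda$ for this $y$
  \EndIf
  \State Accept the item in the copies that accept it on the way to $\mu$
  \If{$y<1$} $u\gets(u-p)/(1-se^{y-1})$; \ $x\gets ue^{y-1}$
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\caption{\textsc{Adaptive Reserve}, \AR.}\label{alg:ar}
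\end{algorithm}

\section{Accurate Predictions}

In this section, we show that \AR{} is $\frac1e$-competitive for $r=1$ and that no algorithm does better.

\subsection{Positive Result}

We begin with two lemmas of pure calculation. We then show that safety can be maintained, and finally that each step earns enough.

\begin{lemma}\label{lem:elem}
On $[0,1]$, the functions $y/q$ and $\omega$ are nondecreasing in $y$, and $\omega\le y(2-y)$. For $y\le\frac12$, we have $q-y^2\ge\frac13$ and $y/q\le\frac56$.
\end{lemma}
\begin{proof}
The derivative of $y/q$ is $(1-y)/q\ge0$. With $\eta=1-y$, we have $y/q=(1-\eta)e^\eta\le1-\eta^2/2$, because the remaining Taylor coefficients are negative. Hence $\omega\le1-\eta^2=y(2-y)$. The function $q-y^2$ is concave and exceeds $\frac13$ at $0$ and at $\frac12$. Finally, $\sqrt e/2<\frac56$.
\end{proof}

\begin{lemma}\label{lem:algebra}
Let $0\le\lambda\le t\le y\le1$, $\Delta=y-t$, $0<z<1$, and $b\ge0$. Suppose that
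\[
zb\le t^2-\lambda^2,\qquad (1-z)b\le\lambda+\lambda^2,\qquad i\ge y^2-t^2+\lambda^2+(1-z)(y-y^2).
\]
Then $\displaystyle\ it+\frac{i\Delta^2}{z}+\frac{\lambda^2\Delta}{1-z}\ge2b\Delta$.
\end{lemma}
\begin{proof}
Let $c=b-t^2$. Since $y^2-t^2=2t\Delta+\Delta^2$, the first term suffices if $c\le0$. Otherwise, adding the two bounds on $b$ gives $0<c\le\lambda\le t$. From $z\le t^2/(t^2+c)$, we get $\frac{1-z}z\ge\frac c{t^2}$ and $1-z\ge\frac{c}{t^2+t}$. Using also $\Delta^2+\lambda^2\ge2c\Delta$, we obtain
\begin{gather*}
it\ge2t^2\Delta+c\Big(2t\Delta+\frac{y-y^2}{1+t}\Big),\qquad
\frac iz\ge\frac{1-z}{z}(y-t^2)\ge c\,\frac{y-t^2}{t^2},\\
\frac{\lambda^2}{1-z}\ge\frac{\lambda(t^2+c)}{1+\lambda}\ge ct^2 .
\end{gather*}
It is therefore enough to show that
\[
\frac{y-y^2}{1+t}+\frac{(y-t^2)\Delta^2}{t^2}-(2-2t-t^2)\Delta\ge0 .
\]
With $\Delta=t\tau$, the left-hand side is $\frac t{1+t}$ times
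\[
(1-t)\big(1-(1+3t)\tau+\tau^2\big)+\big(t^3\tau+(1+t)\tau^3-t^2\tau^2\big).
\]
As $1-(1+3t)\tau\ge-(1+3t)^2\tau^2/4$ and $3t-1\le9t^2/4$, the first summand is at least
\[
-\tfrac34(1-t^2)(3t-1)\tau^2\ge-\tfrac{27}{16}t^2\tau^2 .
\]
As $t^3\tau+(1+t)\tau^3\ge t^3\tau+2t\tau^3\ge2\sqrt2\,t^2\tau^2$, the second summand is at least $(2\sqrt2-1)t^2\tau^2$. The lemma follows, since $2\sqrt2-1>\frac{27}{16}$.
\end{proof}

Call an absolutely continuous path of pairs \emph{regular} if neither $y$ nor the level of any copy decreases, and
\begin{equation}\label{eq:reg}
dV\le ay\,dy-(1-y)\,da\quad\text{always},\qquad -da\le a\,dy\quad\text{while }q>2y .
\end{equation}
Raising $y$ with $\mu$ fixed is regular. On a basic path, $dV=s\,dm$, so the first condition holds with equality by~\eqref{eq:ode}. Again by~\eqref{eq:ode}, a basic path is regular provided that
\begin{equation}\label{eq:kappa}
(1-y)\kappa\le s\quad\text{always},\qquad \kappa\le s\quad\text{while }q>2y .
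\end{equation}
(If $y_0=0$, all copies are empty by (S1), and $y>0$ as soon as $m>0$.)

\begin{lemma}\label{lem:reg}
On a regular path starting at a pair that satisfies \textup{(S1)} and \textup{(S2)}, the following hold for each $\delta\in[0,\frac12)$.
\begin{enumerate}
\item[\textup{(a)}] \textup{(S1)} and \textup{(S2)} remain true, and $\Sigma$ is nondecreasing.
\item[\textup{(b)}] The quantity $\Psi=\Sigma+(1-2\delta)G$ satisfies $d\Psi-(1-2\delta)\,\omega\,dR\ge-\omega\,da\ge0$.
\item[\textup{(c)}] The current pair satisfies \textup{(S3)} for $\delta$ if, for some $L\ge0$,
\[
\mu([0,\delta])\ge R_0+L\qquad\text{and}\qquad J(\delta)\le\Sigma_0+(1-2\delta)(G_0+\omega_0L).
\]
In particular, \textup{(S3)} for $\delta$ is preserved as long as no copy of level at most $\delta$ changes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z=1-V-a(1-y)$. By~\eqref{eq:reg}, $dZ\ge a(1-y)\,dy$. By Lemma~\ref{lem:elem}, the condition $q>2y$ holds on an initial part of the path, possibly empty. There, $ae^y$ is nondecreasing, so $a\ge e^{-y}$ and $dZ\ge d(ye^{-y})$. On the rest of the path, $y>0$. Since $1-\ell\le g(\ell)$, we have $Z\le ay$. Thus $dZ\ge Z\frac{1-y}y\,dy$, which means that $Z/(ye^{-y})$ is nondecreasing. So $ay\ge Z\ge ye^{-y}$, proving (S1).

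From $a+J=2(1-V)$ and~\eqref{eq:reg},
\begin{equation}\label{eq:dJ}
dJ\ge-2ay\,dy+(1-2y)\,da,\qquad\text{and hence}\qquad d\Sigma\ge-y(2-y)\,da\ge0 .
\end{equation}
With $\lambda=-\ln a\le y$, we have $d(a\ln^2a)=-\lambda(2-\lambda)\,da\le d\Sigma$. This proves (S2).

(b) We have $dR=(1-q)\,da-aq\,dy\le0$. If $q\le2y$, then $1+\omega=2y/q$, and~\eqref{eq:dJ} gives
\[
dJ-(1+\omega)\,dR\ge-\omega\,da .
\]
If $q>2y$, the same holds, because $\omega=0$ and $dJ-dR\ge(q-2y)(a\,dy+da)\ge0$. Also, $d\Sigma\ge-\omega\,da$ by~\eqref{eq:dJ} and Lemma~\ref{lem:elem}. Now use $\Psi=2\delta\Sigma+(1-2\delta)(J-R)$.

(c) Since $\omega$ is nondecreasing and $R$ is nonincreasing, integrating (b) gives
\[
\Psi+(1-2\delta)\,\omega\,(R_0-R)\ge\Psi_0 .
\]
As $L(\delta)\ge L+R_0-R$, we get $\Psi+(1-2\delta)\omega L(\delta)\ge\Psi_0+(1-2\delta)\omega_0L\ge J(\delta)$. For the last statement, let $L$ be the initial value of $L(\delta)$, and note that $J(\delta)$ does not increase.
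\end{proof}

\begin{lemma}\label{lem:large}
The basic path of a large item is regular, consists of safe pairs, and reaches $y=1$.
\end{lemma}
\begin{proof}
Let $\delta^*=1-s$. An accepting copy of level $\ell$ becomes heavy, so it accepts only once, and $\kappa=1-2(\delta^*-\ell)$. While $q>2y$, we have $\ell=0$ and $\kappa=2s-1\le s$. For $y\le\frac12$,
\[
s-(1-y)\kappa=(y-\ell)+(1-2y)(\delta^*-\ell)\ge0,
\]
and for $y\ge\frac12$, we have $(1-y)\kappa\le\frac12\le s$. So~\eqref{eq:kappa} holds, and Lemma~\ref{lem:reg} gives (S1) and (S2).

While $q>2y$, we have $\omega=0$, $J(\delta)$ is constant, and $\Psi$ is nondecreasing, so (S3) is preserved. The rest of the path consists of finitely many pieces, on each of which the accepting copies have one level $\ell$. We check (S3) on such a piece.

\medskip\noindent\textbf{Case 1: $\delta<\ell$.} No copy of level at most $\delta$ changes, so Lemma~\ref{lem:reg}(c) applies.

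\medskip\noindent\textbf{Case 2: $\delta\ge\delta^*$.} Here $J(\delta)$ is constant, $dL(\delta)=-dm-dR$, and $\kappa\ge1-2\delta$. Let $\Phi=\Psi+(1-2\delta)\omega L(\delta)-J(\delta)$ be the slack in (S3). By Lemma~\ref{lem:reg}(b),
\[
d\Phi\ge\omega\big(\kappa-(1-2\delta)\big)\,dm+(1-2\delta)L(\delta)\,d\omega\ge(1-2\delta)L(\delta)\,d\omega .
\]
As $\Phi$ is also the slack in~\eqref{eq:K}, we have $\Phi\le(1+(1-2\delta)\omega)L(\delta)$. Hence $\Phi/(1+(1-2\delta)\omega)$ is nondecreasing, and $\Phi$ stays nonnegative.

\medskip\noindent\textbf{Case 3: $\ell\le\delta<\delta^*$.} No light copy has its level in $(\ell,\min\{\delta^*,y\}]$. If $\delta^*\le y$ and $\delta^*<\frac12$, then $K(\delta)=K(\delta^*)$ and $L(\delta)=L(\delta^*)\ge0$. So~\eqref{eq:K} for $\delta$ follows from~\eqref{eq:K} for $\delta^*$, which holds by Case~2.

Otherwise, we claim that the light copies of level above $\delta$ have mass at most $G$. If $\delta^*=\frac12\le y$, there are none. If $y<\delta^*$, they all have level above $y$. Since $g-j$ is nonnegative and equals twice the level on light copies, their mass is at most
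\[
\frac{a-J}{2y}\le\frac{ay}2\le a(y-y^2)\le G .
\]
Thus $J(\delta)\le(1-2\delta)G$, so $L(\delta)\ge K(\delta)\ge2\delta G$, and~\eqref{eq:K} holds.

\medskip
As long as $y<1$, safety provides empty copies of mass at least $R>0$. So the path can only end at $y=1$.
\end{proof}

For a small item, let $H$ be the integral of $1-j$ over the candidates, at their initial levels. Then
\begin{equation}\label{eq:H}
H+B=a_0-J_0=a_0y_0^2-\Sigma_0 .
\end{equation}
When a candidate accepts, its value of $j$ becomes $(j-z)^+$, and its value of $g$ drops by $(z-j)^+\le z(1-j)$.

\begin{lemma}\label{lem:small}
The basic path of a small item is regular, and it is safe up to and including the start of the final stretch. If $(\mu,y')$ is on the final stretch and $y'\le y\le1$, then $(\mu,y)$ is safe if and only if $\mu(\{0\})\ge R+\Lambda$.
\end{lemma}
\begin{proof}
The average of $1-j$ over the first group is at most $H/G_0$. Every later candidate has $1-j\le H/G_0$, since a mass $G_0$ of light copies is at least as full. Thus
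\[
\kappa\le2s\min\Big\{1,\frac{y_0^2}{q_0-y_0^2}\Big\}.
\]
As $q_0\ge y_0$, this gives $(1-y)\kappa\le2s\min\{1-y_0,y_0\}\le s$. If $q>2y$, then $q_0>2y_0$, so $y_0<\frac12$ and $q_0\ge3y_0^2$, giving $\kappa\le s$. So~\eqref{eq:kappa} holds, and (S1) and (S2) follow. We verify (S3) for a given $\delta$ using Lemma~\ref{lem:reg}(c).

\medskip\noindent\textbf{Case 1: The first group is being served.} If the light copies of level above $\delta$ initially have mass at least $G_0$, no copy of level at most $\delta$ changes. Otherwise, all light copies currently above $\delta$ belong to the first group. Then $J(\delta)\le(1-2\delta)G_0$ and $\mu([0,\delta])\ge R_0$, so we can take $L=0$.

\medskip\noindent\textbf{Case 2: The first group has been served.} On the final stretch after its start, assume for now that $\delta\ge s$. Let $S$ be the set of initially light copies whose current level is above $\delta$. It is a prefix of the light copies in order of nonincreasing initial level, and it avoids the last $R_0$ of their mass. So $L=\mu([0,\delta])-R_0$ is nonnegative. If $S$ has mass zero, we are done. Otherwise, let $\theta$ be the smallest initial level in $S$, and let $J_S$ be the initial integral of $j$ over $S$. We claim that
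\begin{equation}\label{eq:segment}
J_S\le\Sigma_0+(1-2\theta)(G_0+\omega_0L).
\end{equation}
Note that $L+R_0$ is the initially light mass outside $S$. Hence both sides are affine functions of the mass that $S$ contains at level $\theta$, and it suffices to check the extremes. If this mass is zero, \eqref{eq:segment} is the initial (S3) for $\theta$. If $\theta>0$ and all of the mass is included, it is the limit of the initial (S3) as the parameter increases to $\theta$. If $\theta=0$, the other extreme is $L=0$, where $J_S=J_0-R_0=\Sigma_0+G_0$.

If part of $S$ has not accepted the item, then $\theta>\delta$ and $J(\delta)\le J_S$. If all of $S$ has accepted, then $\theta+s>\delta$. In that case, since $j\le1-2\theta$ on $S$ initially,
\[
J(\delta)\le\frac{(1-2\theta-z)^+}{1-2\theta}\,J_S .
\]
In both cases, \eqref{eq:segment} gives $J(\delta)\le\Sigma_0+(1-2\delta)(G_0+\omega_0L)$, as required.

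\medskip
By Lemma~\ref{lem:reg}, raising the progress from $y'$ to $y$ preserves (S1), (S2), and (S3) for $\delta\ge s$. For $\delta<s$, the only copies of level at most $\delta$ on the final stretch are the empty ones. So~\eqref{eq:K} reads
\[
\mu(\{0\})-R\ge\frac{2\delta G}{1+(1-2\delta)\omega},
\]
and the supremum of the right-hand side over $\delta<s$ is $\Lambda$.
\end{proof}

We turn to the profit. Suppose that a step goes from $(\mu_0,y_0)$ to $(\mu,y)$, with a mass $m$ accepting the item. Let $x$ and $u$ be the values before the step. For $y<1$, the new threshold is $x'(p)=q(u-p)/(1-sq)$. The change in $W+ax(1-y)$ is
\[
F(p)=mp+a\,x'(p)(1-y)-a_0x(1-y_0),
\]
where the middle term is zero if $y=1$. With the step fixed, $F$ is an affine function of $p$. Note that $x'(\plo(y))=qu$ and $x'(\pup(y))=x$.

\begin{lemma}\label{lem:lo}
If $(\mu,y)$ is on the basic path, then $F(\plo(y))\ge0$.
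\end{lemma}
\begin{proof}
By~\eqref{eq:ode}, $d\big(aq(1-y)\big)=-qs\,dm$. As $q$ is nondecreasing, $a_0q_0(1-y_0)-aq(1-y)\le qsm$. Multiply by $u$.
\end{proof}

The next lemma treats a small item of high density. Some copies cannot take the item because they are too full, and others must stay empty. The lemma shows that the remaining copies still earn enough.

\begin{lemma}\label{lem:hi}
Let $(\mu,y')$ be on the final stretch, let $y'\le y\le1$ with $y>y_0$, and suppose that $\mu(\{0\})=R+\Lambda$ for the pair $(\mu,y)$. Then $F(\pup(y))\ge0$.
\end{lemma}
\begin{proof}
Write $F=F(\pup(y))$, $\Delta=y-y_0$, and $D=a_0-a$, so that $0\le D\le zH$. All candidates have accepted, except for empty copies of mass $R+\Lambda$. Let $I$ be the initial integral of $j$ over the accepting copies. Then
\[
I=J_0-R-\Lambda\qquad\text{and}\qquad m=I+H=aq+D-B-\Lambda .
\]
Since $\pup(y)=x\big(s+(e^\Delta-1)/q\big)$ and $e^\Delta-1\ge\Delta+\Delta^2/2$,
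\begin{align}
\frac{2F}x&\ge zm+\frac{2m\Delta+m\Delta^2}q-2D(1-y_0)-2a\Delta\notag\\
&=zm+\frac{m\Delta^2}{q}-2D\Big(1-y_0-\frac\Delta q\Big)-\frac{2(B+\Lambda)\Delta}q\notag\\
&\ge zI-z(1-2y)H+\frac{I\Delta^2-2(B+\Lambda)\Delta}q.\label{eq:F1}
\end{align}
The last step uses $1-y_0-\Delta/q\le1-y$. We deal with $\Lambda$, $H$, and $B$ in turn.

\medskip\noindent\textbf{The term with $\Lambda$.} Since $(j-z)^+\le(1-z)j$, we have $R+G+\Sigma=J\le R+\Lambda+(1-z)I$. By the definition of $\Lambda$, we have $G-\Lambda=(1-z)(1+\omega)\Lambda/z$. As $\Sigma\ge\Sigma_0$ by Lemma~\ref{lem:reg}(a),
\[
I\ge\frac{(1+\omega)\Lambda}z+\frac{\Sigma_0}{1-z}.
\]
This implies $I\ge G$. Since $1+\omega\ge2y/q$, it also implies $\frac{2\Lambda}q\le\frac zy\big(I-\frac{\Sigma_0}{1-z}\big)$. Substituting in~\eqref{eq:F1},
\begin{equation}\label{eq:F2}
\frac{2F}x\ge\frac zy\Big(y_0I+\frac{\Delta\Sigma_0}{1-z}\Big)-z(1-2y)H+\frac{I\Delta^2-2B\Delta}q .
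\end{equation}

\medskip\noindent\textbf{The term with $H$.} We claim that $y_0I\big(\frac1y-\frac1q\big)\ge(1-2y)H$. This is clear for $y\ge\frac12$. For $y<\frac12$, \eqref{eq:H} gives $H\le a_0y_0y$, so $a\ge a_0-H\ge\frac34a_0$. By $I\ge G$ and Lemma~\ref{lem:elem},
\[
I\Big(1-\frac yq\Big)\ge\frac34a_0\cdot\frac13\cdot\frac16\ge\frac{a_0}{27}\ge a_0y^2(1-2y).
\]
Multiplying by $y_0/y$ proves the claim. Together with $y\le q$, it turns~\eqref{eq:F2} into
\begin{equation}\label{eq:F3}
\frac{2qF}{xz}\ge y_0I+\frac{I\Delta^2}z+\frac{\Delta\Sigma_0}{1-z}-\frac{2B\Delta}z .
\end{equation}

\medskip\noindent\textbf{The term with $B$.} We apply Lemma~\ref{lem:algebra} with $t=y_0$, $\lambda=-\ln a_0$, $b=B/(za_0)$, and $i=I/a_0$. By (S1) and (S2), $\lambda\le t$ and $\Sigma_0\ge a_0\lambda^2$. Then~\eqref{eq:H} gives $zb\le t^2-\lambda^2$.

A copy without room for the item has $g<z$, so $a_0\le A+z(1-A)$. If $B>0$, then $A=a_0-B$, and this says that $(1-z)B\le z(1-a_0)$. Hence $(1-z)b\le e^\lambda-1\le\lambda+\lambda^2$, which is also true if $B=0$.

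Finally, $\Lambda\le zG$ and $a\le a_0$ give
\[
i\ge1-t^2+\lambda^2-(1-q)-z(q-y^2)=y^2-t^2+\lambda^2+(1-z)(q-y^2),
\]
and $q\ge y$. So Lemma~\ref{lem:algebra} shows that the right-hand side of~\eqref{eq:F3} is nonnegative.
\end{proof}

\begin{lemma}\label{lem:inv}
\AR{} is well defined. After each item, $(\mu,y)$ is safe and
\begin{equation}\label{eq:money}
W+ax(1-y)\ge\frac1e .
\end{equation}
As long as $y<1$, we also have $0<x<u\le1$, and the items seen so far satisfy
\begin{equation}\label{eq:cert}
\sum_i(p_i-xs_i)^+\le1-u .
\end{equation}
\end{lemma}
\begin{proof}
All statements hold initially, and they are preserved when an item is rejected outright. Consider an item with $p>sx$, arriving when the progress is $y_0<1$. Then $y_0<\underline y\le\overline y$. The maximum $y^*$ exists, since safety is a closed condition along the path.

The new progress $y$ lies in $[\underline y,\overline y]$. If $y<1$, it follows that $\plo(y)\le p\le\pup(y)$. The new values $x'$ and $u'$ then satisfy $x'\ge x$, $u'\le u$, and $p-sx'=u-u'$. This preserves~\eqref{eq:cert}. It remains to check that the new pair exists and is safe, and that $F(p)\ge0$.

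\medskip\noindent\textbf{Case 1: $y^*=\overline y$.} The new pair is safe by its choice. Either $p=\plo(y)$, or $y=1$, in which case $p\ge\plo(1)$ and $F$ is nondecreasing. So $F(p)\ge0$ by Lemma~\ref{lem:lo}.

\medskip\noindent\textbf{Case 2: $y^*<\overline y$.} By Lemmas~\ref{lem:large} and~\ref{lem:small}, the item is small, and there is a safe pair $(\mu^*,y^*)$ on the final stretch. There, $\kappa=0$, so the progress is strictly increasing. By the maximality of $y^*$ and Lemma~\ref{lem:small}, this pair has $\mu^*(\{0\})=R+\Lambda$.

\medskip\noindent\textbf{Subcase 2a: $\underline y\le y^*$.} The new pair is $(\mu^*,y^*)$, and Lemmas~\ref{lem:lo} and~\ref{lem:hi} both apply. As $F$ is affine and $\plo(y^*)\le p\le\pup(y^*)$, we have $F(p)\ge0$.

\medskip\noindent\textbf{Subcase 2b: $\underline y>y^*$.} Let $E$ be the value of $R+\Lambda$ for progress $\underline y$ on the final stretch. The pair $(\mu^*,\underline y)$ is safe by Lemma~\ref{lem:reg}, so $\mu^*(\{0\})\ge E$. The basic path has no safe pair with progress $\underline y$, so its empty mass falls to $E$ before its progress reaches $\underline y$. Hence the new distribution exists, the new pair is safe by Lemma~\ref{lem:small}, and Lemma~\ref{lem:hi} applies. Either $p=\pup(y)$, or $y=1$ and $p\ge\pup(1)$. As in Case~1, $F(p)\ge0$.
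\end{proof}

\begin{theorem}\label{thm:main}
If $\hat P\le\FOPT$, the expected profit of \AR{} is at least $\hat P/e$. In particular, for $r=1$, \AR{} is $\frac1e$-competitive against both \OPT{} and \FOPT.
\end{theorem}
\begin{proof}
If $y<1$ at the end of the input, then~\eqref{eq:dual} and~\eqref{eq:cert} give $\FOPT\le x+1-u<1=\hat P$. So $y=1$, and $W\ge\frac1e$ by~\eqref{eq:money}.
\end{proof}

\subsection{Negative Result}

We first analyze an idealized game with dust and boulders, in which the player cannot combine the two. We then choose item sizes so that \OPT{} can combine them, while an online algorithm almost never can.

Fix $n\ge1$ and let $h=(1-\frac1e)/n$. The game starts with $x=\frac1e$, $u=1$, and an opening round offering a boulder of profit $x$. Then $n$ further rounds follow, each of one of two types. A \emph{boulder round} increases $x$ by $h$ and offers a boulder of profit $x$. A \emph{dust round} decreases $u$ by $h$ and offers dust of profit $h$. At the end, $x=u$. The sequence of types, called the \emph{schedule}, is fixed in advance and revealed round by round.

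The player is initially \emph{undecided}. An undecided player may \emph{stop} in a round offering a boulder, and then receives that boulder and nothing else. Alternatively, the player may \emph{commit} in a dust round, and then receives the dust of this and all later rounds, but no boulder.

\begin{lemma}\label{lem:game}
For every randomized player, there is a schedule on which the expected payoff is at most $\frac1e+eh-\big(\frac\beta{2e}\big)^2$, where $\beta$ is the probability of being undecided at the end.
\end{lemma}
\begin{proof}
After any round, let $W$ be the expected payoff so far, $a$ the probability of not having stopped, and $Q$ the probability of having committed. These numbers depend only on the schedule so far, so we may use them to choose the next round. Let
\[
y=1-\ln\frac ux,\qquad \Gamma=ax-Qu,\qquad \Phi=W+ax(1-y)+y\min\{0,\Gamma\}.
\]
After the opening round, $\Phi=\frac1e$, and at the end, $\Phi=W$. We choose a dust round if $\Gamma>0$ and a boulder round otherwise. With primes denoting values after the round, we show that
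\begin{equation}\label{eq:pot}
\Phi'-\Phi\le eh^2-h(\Gamma')^+ .
\end{equation}

\noindent\textbf{Case 1: A dust round.} Here $W'=W+Q'h$, $a'=a$, and $y'\ge y+h/u\ge h/u$. So
\[
\Phi'-\Phi\le Q'h-\frac{axh}u+y'\min\{0,\Gamma'\}=\frac hu(Q'h-\Gamma')+y'\min\{0,\Gamma'\}.
\]
Since $\frac1e\le u\le1$, this gives~\eqref{eq:pot}.

\medskip\noindent\textbf{Case 2: A boulder round.} We use the equivalent form $\Phi=W+ax-Quy-y\Gamma^+$. Here $W'+a'x'=W+ax'$, $Q'=Q$, and $Qu\ge ax$. Also, $y'-y=\ln(1+h/x)\ge h/x'\ge h$. So
\[
\Phi'-\Phi\le a\Big(h-x\ln\Big(1+\frac hx\Big)\Big)-y'(\Gamma')^+\le\frac{h^2}{2x}-h(\Gamma')^+,
\]
which gives~\eqref{eq:pot}.

\medskip
At least $\frac\beta{2eh}$ of the $n$ rounds end with $u-x\le\frac\beta{2e}$. After each of them,
\[
\Gamma=(a-Q)x-Q(u-x)\ge\frac\beta e-\frac\beta{2e}=\frac\beta{2e}.
\]
Summing~\eqref{eq:pot} over the $n\le1/h$ rounds proves the lemma.
\end{proof}

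\begin{theorem}\label{thm:neg}
No randomized algorithm given $\hat P=\OPT$ is better than $\frac1e$-competitive. More precisely, for every algorithm \ALG{} and every $\varepsilon>0$, there is a distribution on inputs with $\OPT=\hat P=1$ on which the expected profit of \ALG{} is at most $\frac1e+\varepsilon-\big(\frac\beta{2e}\big)^2$, where $\beta$ is the probability that \ALG{} accepts no item.
\end{theorem}
\begin{proof}
Choose $n$ and $\alpha\in(0,1)$ with $eh+4\alpha\le\varepsilon$. Choose integers $k$ and $N$ with $(1-\alpha)^k\le\alpha$ and $N\ge k/\alpha$. Algorithm~\ref{alg:adv} turns a schedule into a random input.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $M\gets2^{(n+1)N}$; \ $\eta\gets2^{-M-2}$; \ $\mathit{lo}\gets0$; \ $\mathit{hi}\gets M$
\For{each of the $n+1$ rounds}
 \For{$N$ times}
  \State $i\gets(\mathit{lo}+\mathit{hi})/2$ \Comment{the \emph{position} of the item}
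  \If{this is a dust round} give the dust item $(2^i\eta,\,h/N)$
  \Else{} give the boulder $(1-2^i\eta,\,x)$
  \EndIf
  \State With probability $\alpha$, call the item \emph{high} and set $\mathit{hi}\gets i$
  \State Otherwise, call the item \emph{low} and set $\mathit{lo}\gets i$
 \EndFor
\EndFor
\State Let $P$ be the optimal profit so far; if $P<1$, give the item $(\eta,1-P)$
\end{algorithmic}
\caption{Adversarial distribution for a given schedule.}\label{alg:adv}
\end{algorithm}

The positions are distinct integers between $1$ and $M-1$. All positions after a high item are smaller than its own, and all positions after a low item are larger. The dust has total size below $\frac14$, and no two boulders fit together. A boulder fits with a set of dust items if and only if they all have smaller positions, and then at least $2\eta$ space remains. So the final item can be added to every feasible set. At the end, $P\le x+1-u=1$, and thus $\OPT=1$.

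With probability at least $1-\alpha$, the last round with boulders contains a high one. This boulder fits with all later dust and all earlier low dust. Hence $\mathbb E[P]\ge(1-\alpha)(x+1-u)=1-\alpha$, and the final item has expected profit at most $\alpha$.

We define a player for the game, who generates the items of each round as above and simulates \ALG{} on them. The player stops when \ALG{} accepts a boulder or commits when \ALG{} accepts its $k$th dust item, whichever happens first. We use the schedule that Lemma~\ref{lem:game} gives for this player.

Call a run \emph{exceptional} if the player stops at a high boulder, or commits and the first $k$ accepted dust items are all low. Whether an item is high is independent of everything up to and including the decision on it. So the probability of an exceptional run is at most $\alpha+(1-\alpha)^k\le2\alpha$. In any other run, no dust fits after the player stops, and no boulder fits after the player commits. Apart from the final item, \ALG{} then gets at most the payoff of the player plus $kh/N\le\alpha$.

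As \ALG{} never gets more than $1$, its expected profit exceeds that of the player by at most $4\alpha$. If \ALG{} accepts nothing, the player remains undecided. The theorem now follows from Lemma~\ref{lem:game}.
\end{proof}

\section{Untrusted Predictions}

If $r$ is known to be below $e$, \AR{} can be used unchanged. Larger errors are handled by randomizing the prediction.

\subsection{Semi-Trusted Predictions}

\subsubsection{Positive Result}

\begin{theorem}\label{thm:semi}
\AR{} is $\psi(r)$-competitive against both \OPT{} and \FOPT.
\end{theorem}
\begin{proof}
Let $X=1/r$ be the benchmark value. For $X\ge1$, use Theorem~\ref{thm:main}, and for $X\le\frac1e$, there is nothing to prove. For $\frac1e<X<1$, we must show that $W\ge\frac1e-X\ln\frac1X$. This is clear if the final progress is $1$. Otherwise, Lemma~\ref{lem:inv} and~\eqref{eq:dual} give
\[
W\ge\frac1e-x\ln\frac ux\qquad\text{and}\qquad u\le\min\{1,\,x+1-X\}.
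\]
If $x\ge X$, then $x\ln\frac ux\le x\ln\frac1x\le X\ln\frac1X$, since $x\ln\frac1x$ decreases on $[\frac1e,1]$. If $x<X$, then $x\ln\frac ux\le x\ln\big(1+\frac{1-X}x\big)\le X\ln\frac1X$, since the middle expression increases with $x$.
\end{proof}

\subsubsection{Negative Result}

\begin{theorem}\label{thm:semineg}
An algorithm that is $\frac1e$-competitive for $r=1$ has competitive ratio at most $\frac re$ for each $r<1$, and $0$ for each $r>e$.
\end{theorem}
\begin{proof}
For such an algorithm, the distribution of Theorem~\ref{thm:neg} must have $\beta\le2e\sqrt\varepsilon$. For $r<1$, append the item $(1,\frac1r)$. Then $\OPT=\frac1r$, and the expected profit is at most $\frac1e+\varepsilon+\frac\beta r$. Let $\varepsilon$ tend to $0$.

For $r>e$, consider the input consisting of the item $(1,\frac1r)$ alone, and let $\pi$ be the probability that it is accepted. Continue the input with the distribution of Theorem~\ref{thm:neg} for the algorithm conditioned on rejecting it (or with $(1,1)$ if $\pi=1$). Then $\OPT=1$, so $\frac1e\le\frac\pi r+(1-\pi)(\frac1e+\varepsilon)$ for all $\varepsilon>0$. This forces $\pi=0$.
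\end{proof}

\subsection{Untrusted Predictions}

\subsubsection{Positive Result}

Let $T$ be any positive random variable. The algorithm $\AR_T$ draws $T$ and runs \AR{} with the prediction $T\hat P$. Define $\psi_T(r)=\mathbb E[\psi(Tr)]$.

\begin{theorem}\label{thm:mix}
$\AR_T$ is $\psi_T(r)$-competitive against both \OPT{} and \FOPT. The function $\psi_T$ is continuous, and $\int_0^\infty\psi_T(r)\frac{dr}r=\frac12$.
\end{theorem}
\begin{proof}
Conditioned on $T$, the error is $Tr$, so Theorem~\ref{thm:semi} gives the ratio. Continuity holds because $\psi$ is bounded and continuous. The measure $dr/r$ is invariant under scaling, so the integral equals
\[
\int_0^\infty\psi(r)\frac{dr}r=\int_0^e\frac{dr}e-\int_1^e\frac{\ln r}r\,dr=\frac12 .\qedhere
\]
\end{proof}

For example, let $T=1$ with probability $1-\gamma$, for some $\gamma\in(0,1)$, and let $T$ be uniform on $(0,1)$ otherwise. Then the ratio is at least $(1-\gamma)/e$ for $r=1$, and it is positive for every $r$.

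\subsubsection{Negative Result}

Against \FOPT, the value $\frac12$ of the integral is the largest possible.

\begin{theorem}\label{thm:pareto}
Let $T$ be any positive random variable. Against \FOPT, no algorithm is $\psi_T(r)$-competitive for all $r$ and has a larger ratio for some $r$. Against \OPT, no algorithm is $C\psi_T(r)$-competitive for all $r$ with a constant $C>2$.
\end{theorem}
\begin{proof}
Fix $r_0>0$, $s\in(\frac12,1]$, and a positive integer $n$. For $i=-n^2,\dots,n^2$, let $X_i=e^{i/n}/r_0$, and let round $i$ consist of two items $(s,sX_i)$. After round $i$, we have $\FOPT=X_i$. Let $W_i$ be the expected profit of the algorithm at that point, with $W_{-n^2-1}=0$. The algorithm accepts an item in round $i$ with probability $(W_i-W_{i-1})/(sX_i)$, and it accepts at most one item in total. Summation by parts gives
\begin{equation}\label{eq:area}
s\ge\sum_i\frac{W_i-W_{i-1}}{X_i}\ge\big(1-e^{-1/n}\big)\sum_{i<n^2}\frac{W_i}{X_i}.
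\end{equation}
If $W_i/X_i\ge\psi_T(1/X_i)$ for all $i$, then by Theorem~\ref{thm:mix}, the right-hand side is at least $\frac12-o(1)$ as $n\to\infty$.

Suppose that, in addition, the algorithm is $c$-competitive against \FOPT{} for the error $r_0$, where $c>\psi_T(r_0)$. Then $W_i\ge W_0\ge cX_0$ for all $i\ge0$. By continuity, there is an $\eta>0$, independent of $s$ and $n$, such that $W_i/X_i\ge\psi_T(1/X_i)+\eta$ for $0\le i\le\eta n$. Now~\eqref{eq:area} gives $s\ge\frac12+\eta^2$ for every $s\in(\frac12,1]$, a contradiction.

For the second statement, take $s=1$. Then $\OPT=X_i$ after round $i$, and~\eqref{eq:area} gives $1\ge C/2$.
\end{proof}

\end{document}
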